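\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Identifying Private Payoffs and Relative Performance in Mean-Field Games with Optimal Stopping from Exit Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the inverse problem for mean-field games of optimal stopping, a manager who knows the model looks for fees that produce a prescribed distribution of exit times. We ask how much of the model such fees reveal. The agents are independent copies of one another, their flow payoff is an integrable and possibly non-Markovian process, and their information is unknown. We assume that continuation values never jump upward, which is automatic in Brownian filtrations. Without interaction, we prove that the response of the exit distribution to all deterministic fee menus determines the \emph{law of the entire payoff path}. We then multiply the payoff by an arbitrary unknown positive functional of the population's behavior, as in games with \emph{relative performance}. Suppose that the flow payoff has a strict constant sign, is nondegenerate, and satisfies Kolmogorov's continuity condition. Then one implementing menu for each finitely supported target determines, up to a single scale constant, both the law of the payoff path and the equilibrium value of the functional at almost every target. Two examples show that the condition on jumps cannot be dropped from the first result, and that the agents' information is not determined in general.
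\end{abstract}

\section{Introduction}

Mean-field games of optimal stopping describe large populations in which every agent chooses when to sell an asset, close a firm or leave a bank, and the reward depends on the choices of the others (see \cite{Nutz}, \cite{CDL}, \cite{BDT}). Huang and Xie \cite{HX} studied such games under relative performance criteria. In their mean-field limit, the individual payoff is multiplied by a factor that depends on the average payoff of the cohort. They also introduced an inverse problem, in which a manager selects an exit fee so that the stopping times have a preferred distribution, and they proposed time-dependent fees as its general form. For a single agent who observes a one-dimensional diffusion, the design of such fees was treated by Kruse and Strack \cite{KS}.

In this design problem the manager is given the dynamics, the payoff and the strength of the relative concern. Yet the reason for using a fee that depends on time alone is that the manager sees nothing of the agents except their exit times. So one has to ask whether the model can be learned from exit times. There are two obstacles. Each agent acts only once, so no agent is ever observed at two dates. Moreover, a change of fee also changes the behavior of the cohort, so that peer effects are confounded with private heterogeneity. The latter is a form of Manski's reflection problem \cite{Manski}.

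We show that both obstacles can be overcome in continuous time. The data are the exact exit distributions produced by \emph{menus}, that is, finite lists of exit dates with a deterministic fee at each date. There is no common noise, and we assume that continuation values have no upward jumps. (i) Without interaction, the data determine the law of the whole path of the cumulative payoff (Theorem \ref{thm1}). The flow payoff need only be integrable, and the agents may receive signals of unknown form and dimension. Even the mean exit time, as a function of a polynomial fee, suffices (Corollary \ref{cor-mean}). (ii) Our main result, Theorem \ref{thm2}, lets the payoff be multiplied by an arbitrary positive functional of the population's behavior. Here the flow payoff must also have a strict constant sign, be nondegenerate, and satisfy Kolmogorov's continuity condition. Then the solution of the manager's inverse problem determines the payoff law, and the peer effect at almost every target, up to one scale constant. No monotonicity, continuity or uniqueness of equilibrium is required of the interaction. (iii) The result in (i) fails if good news can arrive at a Poisson time, and the agents' information is not identified in general, even in Brownian filtrations (Propositions \ref{ex1} and \ref{ex2}).

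Three lines of earlier work are close to these results. First, Alfonsi and Jourdain \cite{AJ}, Ekstr\"om and Hobson \cite{EH}, and Hobson and Klimmek \cite{HK} recover a one-dimensional time-homogeneous diffusion from optimal stopping values. For general processes, European call prices give the one-dimensional marginals \cite{BL}, which do not determine the law of the path \cite{Gyongy}. Bartl et al.\ \cite{BBPSZ} characterize the adapted weak topology for continuous, naturally filtered processes through optimal stopping values. They vary a path-dependent reward, whereas our reward is fixed and only a function of time is added to it. Second, dynamic discrete choice models are in general not identified without restrictions \cite{MT}. Positive results use factor structures \cite{HN}, threshold models \cite{Abbring}, or choices among rich menus of lotteries \cite{FIS}. Peer effects in timing games have been identified within particular threshold models by de Paula \cite{dePaula} and by Abbring and Yu \cite{AY}. Third, inverse problems for mean-field games have been studied for PDE systems with measurements on the state space \cite{LMZ}, and for finite-state games with observed states and actions \cite{Liao}. We know of no earlier result that recovers a non-Markovian payoff law, with or without a peer effect, from exit times and deterministic fees.

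The proofs rest on one device, the insertion of very close dates into a menu. An agent who is about to leave uses two such dates to report the current flow payoff. By varying the fee at those dates we learn how this report is correlated with the continuation value. The outcome is again the value of a stopping problem, now for a reweighted population, so the step can be repeated. With three close dates, the value is additive up to a very small error, and this additivity exposes any distortion by a peer effect. We borrow the use of second differences in a strike from \cite{BL}, and the recovery of level sets from their normals from demand theory \cite{MasColell}.

Section II sets up the model and two identification problems. Section III solves the problem without interaction, and Section IV the problem with relative performance. Section V contains applications and the two counterexamples. Section VI concludes.

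\section{Formulation}

\subsection{Agents and menus}

Fix a horizon $T>0$. The population consists of independent copies of one agent. This agent has a probability space $(\Omega,\F,\Pp)$, a filtration $\mathbb F=(\F_t)_{t\le T}$ satisfying the usual conditions, and a progressively measurable \emph{flow payoff} $f$ with $\E\int_0^T|f_t|\,dt<\infty$. The field $\F_0$ may contain a private type. We write
\[
A_t=\int_0^t f_s\,ds,\qquad m(t)=\E A_t .
\]
Adding a martingale to a reward changes no decision. Hence this setting covers every reward that is the sum of a martingale and an integrable drift, and only the drift can be identified.

A \emph{menu} is a real function $K$ on a finite set of dates $D=\{t_1<\dots<t_n\}\subset[0,T]$. The agent must leave at one of these dates and pays the corresponding fee, expressed in time-zero money. A \emph{rule} on $D$ is a randomized stopping time $\tau$ with values in $D$. We identify it with the conditional probabilities $q_i\ge0$ of leaving at $t_i$, which are $\F_{t_i}$-measurable and sum to one. Thus $\E A_\tau=\sum_i\E[q_iA_{t_i}]$ and $\Pp(\tau=t_i)=\E q_i$.

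For $t\le t_1$, define the continuation value and the value by
\[
U^K_t=\operatorname*{ess\,sup}_{\tau}\E\big[A_\tau-A_t-K(\tau)\,\big|\,\F_t\big],\qquad V(K)=\E U_0^K .
\]
Randomization does not affect these quantities. The process $U^K+A$ is a martingale on $[0,t_1]$, and we take its c\`adl\`ag version. Let $[t]$ denote the menu with the single date $t$ and zero fee. Then $U_s^{[t]}=\E[A_t-A_s|\F_s]$, and therefore
\begin{equation}\label{shift}
U_s^K-U_s^{[t]}=\E[U_t^K|\F_s],\qquad s\le t\le t_1 .
\end{equation}

\subsection{Relative performance}

When the population follows the rule $\tau$, each agent's payoff is multiplied by a number $\Theta(\tau)>0$. The map $\Theta$ is arbitrary. It may depend on the mean, the quantiles or any other statistic of the cohort's exit times and payoffs.

\begin{definition}
A rule $\tau$ on $D$ is an \emph{equilibrium} for the menu $K$ if it maximizes
\[
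\tau'\longmapsto\E\big[\Theta(\tau)A_{\tau'}-K(\tau')\big]
\]
over all rules on $D$. A \emph{target} is a finitely supported probability measure $\nu$ on $[0,T]$. A menu \emph{implements} $\nu$ if its set of dates is the support of $\nu$ and it has an equilibrium with law $\nu$.
\end{definition}

\begin{remark}\label{rem-HX}
Both limiting games of \cite{HX} have this form once their fee $e^{-\beta t}K$ is replaced by a menu. Let $x(t)$ be a geometric Brownian motion with drift $\alpha<\beta$ and volatility $\sigma>0$. Their selling problem corresponds to
\[
f_t=(\alpha-\beta)e^{-\beta t}x(t),\qquad
\Theta(\tau)=\theta+\frac{1-\theta}{l_1+l_2\,(x(0)+\E A_\tau)} .
\]
Their production problem has $f_t=e^{-\beta t}\phi(x(t))$ for a positive Lipschitz function $\phi$, and the same $\Theta$ without the term $x(0)$.
\end{remark}

\subsection{Two identification problems}

Consider a second population $(\tilde\Omega,\tilde{\mathbb F},\tilde\Pp,\tilde f,\tilde\Theta)$, whose quantities carry a tilde. We call the two populations \emph{indistinguishable} if, for every target, some menu implements it in both. By Lemma \ref{basic} below, this is the case whenever each menu has the same set of equilibrium exit laws in the two populations. We say that a quantity \emph{agrees} if it has the same value in both populations.

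\medskip
\textbf{Problem (I)} Let $\Theta=\tilde\Theta=1$. Decide whether indistinguishable populations have the same law of $A$.

\medskip
\textbf{Problem (II)} Let $\Theta$ and $\tilde\Theta$ be unknown. Decide whether indistinguishable populations have the same law of $A$ and the same peer effect, up to the rescaling $(f,\Theta)\mapsto(cf,\Theta/c)$.

\medskip
The following assumption is used for both problems.

\medskip
\textbf{(A)} For every menu $K$, almost surely, $U^K$ has no upward jumps.

\medskip
It holds whenever all $\mathbb F$-martingales are continuous, for instance when $\mathbb F$ is generated by a type and any number of Brownian motions. Bad news is allowed to arrive by jumps. Problem (II) needs three more assumptions.

\medskip
\textbf{(B1)} Either $f_t>0$ a.s.\ for every $t$, or $f_t<0$ a.s.\ for every $t$.

\textbf{(B2)} There are $p>1$ and $\gamma,C>0$ with $\E|f_t-f_s|^p\le C|t-s|^{1+\gamma}$ for all $s,t$.

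\textbf{(B3)} For each $t\in(0,T)$, the variable $f_t$ is not a.s.\ constant.

\medskip
The games in Remark \ref{rem-HX} satisfy all four assumptions for every $T$, provided that $\phi$ is not constant.

For a target $\nu$, let
\[
W(\nu)=\sup\{\E A_\tau:\ \tau\text{ is a rule with law }\nu\}.
\]
This is the value of a distribution-constrained stopping problem \cite{BM}, \cite{BEES}. Let $\mathcal P(D)$ be the simplex of probability measures on $D$. A function $k:D\to\mathbb R$ \emph{supports} $W$ at $\nu$ if $\nu$ maximizes $W(\nu')-\int k\,d\nu'$ over $\nu'\in\mathcal P(D)$.

\begin{lemma}\label{basic}
(i) The supremum defining $W$ is attained, and $W$ is concave and continuous on $\mathcal P(D)$. For a menu on $D$ we have $V(K)=\max_{\nu\in\mathcal P(D)}\{W(\nu)-\int K\,d\nu\}$.

(ii) A rule $\tau$ with law $\nu$ is an equilibrium for $K$ if and only if $\E A_\tau=W(\nu)$ and $K/\Theta(\tau)$ supports $W$ at $\nu$. Every target is implemented by some menu.

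(iii) Let $(\mu_s)_{0<s<1}$ be a path in $\mathcal P(D)$, and let $k$ support $W$ at $\mu_s$. If the path and $W(\mu_\cdot)$ are differentiable at $s$, then $\frac{d}{ds}W(\mu_s)=\int k\,d\dot\mu_s$.
\end{lemma}

\begin{IEEEproof}
The rules on $D$ form a convex, weak$^*$ compact subset of $(L^\infty)^n$. On this set, $\E A_\tau$ and the law of $\tau$ are affine and continuous. Hence the supremum is attained, and $W$ is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous \cite[Theorem 10.2]{Rock}.

The formula for $V$ and the equivalence in (ii) follow by maximizing first over the rules with a given law. If $\nu$ has support $D$, it lies in the relative interior of $\mathcal P(D)$, so some $k$ supports $W$ at $\nu$. Take $\tau$ attaining $W(\nu)$ and put $K=\Theta(\tau)k$. This menu implements $\nu$.

For (iii), note that $u\mapsto W(\mu_u)-\int k\,d\mu_u$ is maximal at $u=s$.
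\end{IEEEproof}

\section{Identification for Problem (I)}

In this section both populations satisfy (A). We compare them after reweighting the agents according to their past.

\begin{definition}
Let $H$ and $\tilde H$ be bounded random variables, measurable with respect to $\F_s$ and $\tilde\F_s$. The pair $(H,\tilde H)$ is \emph{matched at $s$} if $\E[HU_s^K]$ agrees for every menu $K$ with dates in $[s,T]$.
\end{definition}

By \eqref{shift}, a pair matched at $s$ is matched at every later time. The menu with the single date $s$ and fee $-1$ shows that $\E H$ agrees. The pair $(1,1)$ is matched at $0$ exactly when $V=\tilde V$.

\subsection{Inserting two close dates}

Fix $0\le s<r\le T$, a menu $K$ with dates in $[r,T]$, and $x\in\mathbb R$. Write $U=U^K$. For $h=(r-s)/N$, $s_k=s+kh$ and $0\le k<N$, set
\[
D_k=\E[A_{s_{k+1}}-A_{s_k}|\F_{s_k}],\qquad J_k=\E[(U_{s_{k+1}}-x)^+|\F_{s_k}].
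\]
For $t\in[s_k,s_{k+1})$, put $\underline t=s_k$, $D^h_t=D_k/h$ and $J_t^h=J_k/h$. Let $Q=dt\otimes\Pp$ on $[s,r)\times\Omega$.

\begin{lemma}\label{limit}
As $N\to\infty$:

(i) $D^h\to f$ in $L^1(Q)$;

(ii) $J^h\to+\infty$ in $Q$-measure on $\{U>x\}$;

(iii) $J^h\to0$ in $Q$-measure on $\{U<x\}$.
\end{lemma}

\begin{IEEEproof}
(i) The linear map $f\mapsto D^h$ is a contraction of $L^1(Q)$. The convergence is clear for bounded continuous adapted processes, and these are dense among the progressively measurable elements of $L^1(Q)$.

(ii) Since $U$ is c\`adl\`ag, $U_{\underline t}\to U_t$ for $Q$-almost every $(t,\omega)$. By \eqref{shift} and Jensen's inequality, $J_k\ge U_{s_k}-D_k-x$. Thus $hJ^h_t\ge U_{\underline t}-hD^h_t-x$, and the right side tends to $U_t-x$ in measure.

(iii) Fix $\delta>0$ and $L>x$. Let $\rho=\inf\{t\in[s,r]:U_t>L\}$, with $\inf\emptyset=\infty$, and let
\[
\Sigma_h=\sum_{k}\one\{s_k<\rho,\ U_{s_k}<x-\delta\}\,(U_{s_{k+1}}-x)^+ .
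\]
Almost surely, $\Sigma_h=0$ for all large $N$. Otherwise there would be times $a_j<b_j$, converging to a common limit $t$, with $U_{a_j}<x-\delta$ and $U_{b_j}>x$. For a c\`adl\`ag path this forces $a_j<t\le b_j$ for large $j$. Then $U_t-U_{t-}\ge\delta$, contrary to (A).

Let $\mathcal N$ be the number of upcrossings of $[x-\delta,x]$ by $U$ on $[s,r]$. As $U+A$ is a martingale, Doob's upcrossing argument gives
\[
\delta\,\E\mathcal N\le\E\int_s^r|f_t|\,dt+\E|U_r|+|x-\delta|<\infty .
\]
Each nonzero term of $\Sigma_h$ with $s_{k+1}<\rho$ corresponds to a separate upcrossing and is at most $L-x$. At most one term has $s_k<\rho\le s_{k+1}$. Hence
\[
\Sigma_h\le(L-x)\mathcal N+|U_{\rho_h}|+|x|,
\]
where $\rho_h$ is the first grid point at or after $\rho\wedge r$. The variables $U_{\rho_h}$ are uniformly integrable, by optional sampling and the bound $|A_t|\le\int_0^T|f_u|\,du$. It follows that
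\[
\int\one\{\underline t<\rho,\ U_{\underline t}<x-\delta\}\,J^h_t\,dQ=\E\Sigma_h\longrightarrow0 .
\]
So $J^h\to0$ in measure on $\{\rho=\infty,\ U<x-\delta\}$. Now let $L\to\infty$ and $\delta\to0$.
\end{IEEEproof}

Let $\Phi$ be the class of continuous, piecewise linear functions on $\mathbb R$ with compact support and finitely many pieces.

\begin{lemma}\label{probe}
If $(H,\tilde H)$ is matched at $s$, $s<r\le T$ and $\varphi\in\Phi$, then
\[
\Big(H\int_s^r\varphi(f_t)\,dt,\ \tilde H\int_s^r\varphi(\tilde f_t)\,dt\Big)
\]
is matched at $r$.
\end{lemma}

\begin{IEEEproof}
Fix a menu $K$ with dates in $[r,T]$, numbers $x,z\in\mathbb R$, and an index $k$. Let $K'$ be $K$ with the date $s_{k+1}$ added at the fee $-x$. If this date is already present, keep the smaller fee. Let $K''$ be $K'$ with the date $s_k$ added at the fee $-x-zh$. Backward induction gives
\[
U^{K'}_{s_k}=D_k+x+J_k,\qquad U^{K''}_{s_k}=\max\{x+zh,\ U^{K'}_{s_k}\}.
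\]
Therefore $U^{K''}_{s_k}-U^{K'}_{s_k}=(zh-D_k-J_k)^+$. Since the pair is matched at $s_k$, the quantity $\E[H(z-(D_k+J_k)/h)^+]$ agrees for every $z$.

The function $\varphi$ is a finite linear combination of functions $y\mapsto(z-y)^+$. Summing over $k$, we find that
\[
\E\Big[H\int_s^r\varphi(D^h_t+J^h_t)\,dt\Big]
\]
agrees. Outside a countable set of values of $x$, the sets $\{U=x\}$ and $\{\tilde U=x\}$ are null. For such $x$, Lemma \ref{limit} and bounded convergence show that
\[
\E\Big[H\int_s^r\varphi(f_t)\,\one\{U^K_t<x\}\,dt\Big]
\]
agrees.

As a function of $x$, this is the distribution function of a finite signed measure on $\mathbb R$. The measure has a finite first moment, because $U^K\in L^1(Q)$. So the measures of the two populations coincide, and their first moment
\begin{equation}\label{moment}
\E\Big[H\int_s^r\varphi(f_t)\,U^K_t\,dt\Big]
\end{equation}
agrees. Apply this also to the menu $[r]$, and subtract. By \eqref{shift}, the difference is
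\[
\int_s^r\E\big[H\varphi(f_t)\,\E[U_r^K|\F_t]\big]dt=\E\Big[H\int_s^r\varphi(f_t)\,dt\ U_r^K\Big].
\]
This agrees for every $K$ with dates in $[r,T]$, as required.
\end{IEEEproof}

\subsection{Recovering the law of the path}

\begin{proposition}\label{weighted}
If $(H,\tilde H)$ is matched at $s$, then $\E[H\,\Gamma((A_t-A_s)_{s\le t\le T})]$ agrees for every bounded Borel function $\Gamma$ on $C[s,T]$.
\end{proposition}

\begin{IEEEproof}
Let $\varphi\in\Phi$ and $s\le a_1<b_1\le a_2<\dots<b_n\le T$. Applying Lemma \ref{probe} $n$ times shows that $\E[H\prod_j\int_{a_j}^{b_j}\varphi(f_t)\,dt]$ agrees. By Lebesgue's differentiation theorem, $\E[H\prod_j\varphi(f_{u_j})]$ agrees for almost every $u_1<\dots<u_n$. By symmetry, it agrees almost everywhere on $[s,T]^n$.

Let $g$ be a step function and $Y=\int_s^Tg(t)\varphi(f_t)\,dt$. By Fubini's theorem, $\E[HY^n]$ agrees for all $n\ge0$. Since $Y$ is bounded, $\E[He^{iY}]$ agrees. Choose $\varphi_j\in\Phi$ with $|\varphi_j(y)|\le|y|$ and $\varphi_j(y)\to y$. By dominated convergence,
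\[
\E\Big[H\exp\Big(i\int_s^Tg(t)\,dA_t\Big)\Big]
\]
agrees. These are the Fourier transforms of the finite-dimensional marginals of $A-A_s$ under the signed measure $H\cdot\Pp$. They determine its image on $C[s,T]$.
\end{IEEEproof}

\begin{theorem}\label{thm1}
Let both populations satisfy (A). If $V(K)=\tilde V(K)$ for every menu $K$, then $A$ and $\tilde A$ have the same law on $C[0,T]$. In particular, this conclusion holds if $\Theta=\tilde\Theta=1$ and the populations are indistinguishable.
\end{theorem}

\begin{IEEEproof}
The first statement is Proposition \ref{weighted} with $s=0$ and $H=\tilde H=1$.

For the second, let $D$ contain $0$. At each point of the relative interior of $\mathcal P(D)$, one function supports both $W$ and $\tilde W$. Both are locally Lipschitz there. By Lemma \ref{basic}(iii), $W-\tilde W$ is constant along interior segments. By continuity it is constant on $\mathcal P(D)$, and it vanishes at $\delta_0$. Hence $W=\tilde W$ at all targets, and $V=\tilde V$ by Lemma \ref{basic}(i).
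\end{IEEEproof}

\section{Identification for Problem (II)}

With an unknown peer effect, an implementing menu gives only the direction of a supporting function of $W$. We first show that these directions determine the level sets of $W$. We then show that a nonlinear function of $W$ cannot be the constrained value of another population.

\subsection{The level sets of the constrained value}

Under (B1), the function $m$ is continuous and strictly monotone. Every value of $W$ lies in the interval $I=m([0,T])$. Given $D$, let $t_*$ be its first date if $f>0$ and its last date if $f<0$. Write $\delta_*=\delta_{t_*}$.

\begin{lemma}\label{ray}
Assume (B1). If $\nu\in\mathcal P(D)$ and $\nu\ne\delta_*$, then $\lambda\mapsto W((1-\lambda)\delta_*+\lambda\nu)$ is strictly increasing on $[0,1]$.
\end{lemma}

\begin{IEEEproof}
As $\nu$ is arbitrary, it suffices to compare $\lambda<1$ with $\lambda=1$. Let $\tau$ attain $W((1-\lambda)\delta_*+\lambda\nu)$.

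Suppose that $f>0$, and let $F(t)=\nu([0,t])$. Take an independent $D$-valued time $\sigma$ with
\[
\Pp(\sigma\le t)=\frac{F(t)}{1-\lambda+\lambda F(t)},\qquad t\in D.
\]
Then $\tau\vee\sigma$ is a rule with law $\nu$. It exceeds $\tau$ with positive probability, because the two laws differ. Since $A$ is strictly increasing, $W(\nu)\ge\E A_{\tau\vee\sigma}>\E A_\tau$.

If $f<0$, let $S=1-F$, take $\Pp(\sigma>t)=S(t)/(1-\lambda+\lambda S(t))$ for $t\in D$, and use $\tau\wedge\sigma$ in the same way.
\end{IEEEproof}

\begin{lemma}\label{level}
Let the populations be indistinguishable and satisfy (B1). Then $\tilde W=\Psi\circ W$ at all targets, where $\Psi=\tilde m\circ m^{-1}:I\to\mathbb R$.
\end{lemma}

\begin{IEEEproof}
Let $\nu_0\neq\nu_1$ be targets with $W(\nu_0)=W(\nu_1)=w$. We show that $\tilde W(\nu_0)=\tilde W(\nu_1)$.

Let $D$ be the union of their supports, and define $\delta_*$ from the first population. By Lemma \ref{ray}, $\delta_*$ is the only minimizer of $W$ on $\mathcal P(D)$, so $W(\delta_*)<w$. Put $\nu_s=(1-s)\nu_0+s\nu_1$. Concavity gives $W(\nu_s)\ge w$. By Lemma \ref{ray} and continuity, there is a unique $\ell(s)\ge1$ such that
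\[
\mu_s:=\delta_*+\frac{\nu_s-\delta_*}{\ell(s)}\qquad\text{satisfies}\qquad W(\mu_s)=w .
\]
We have $\ell(0)=\ell(1)=1$. The function $\ell$ is bounded, since $W$ is continuous at $\delta_*$. By uniqueness, it is therefore continuous.

Let $C=\{\nu\in\mathcal P(D):W(\nu)\ge w\}$. Then $\ell(s)$ is the largest $l\ge1$ with $\nu_s-\delta_*\in l\,(C-\delta_*)$. As $C$ is convex, $\ell$ is concave, and hence locally Lipschitz on $(0,1)$.

For $0<s<1$ the measure $\mu_s$ has support $D$. So $\tilde W(\mu_s)$ is locally Lipschitz on $(0,1)$ and continuous on $[0,1]$. Take $s$ at which both $\mu_s$ and $\tilde W(\mu_s)$ are differentiable, and a menu $K$ that implements $\mu_s$ in both populations. By Lemma \ref{basic}(ii), one positive multiple of $K$ supports $W$ at $\mu_s$, and another supports $\tilde W$ there. Since $W(\mu_\cdot)$ is constant, Lemma \ref{basic}(iii) gives $\int K\,d\dot\mu_s=0$. The same lemma then gives $\frac d{ds}\tilde W(\mu_s)=0$. Thus $\tilde W(\nu_0)=\tilde W(\nu_1)$.

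Finally, for any target $\nu$ put $t=m^{-1}(W(\nu))$. Then $W(\nu)=W(\delta_t)$, so $\tilde W(\nu)=\tilde W(\delta_t)=\tilde m(t)$.
\end{IEEEproof}

\subsection{Additivity on three close dates}

Fix $t\in(0,T)$. For small $h>0$ and $a,b\in[0,1/4]$, let
\[
\nu_{a,b}=a\,\delta_{t-h}+(1-a-b)\,\delta_t+b\,\delta_{t+h}.
\]

\begin{lemma}\label{three}
Assume (B1)--(B3). There is $a_0\in(0,1/4)$ such that, uniformly in $a,b\in[0,a_0]$,
\begin{equation}\label{add}
W(\nu_{a,b})=W(\nu_{a,0})+W(\nu_{0,b})-m(t)+o(h^2),\qquad h\to0 .
\end{equation}
Moreover, for each $a_1\in(0,a_0]$ there is $\kappa\neq0$ with the following property. For all small $h$ one can choose $a,b\in[0,a_1]$ with
\begin{equation}\label{sym}
W(\nu_{a,0})=m(t)-\kappa h,\qquad W(\nu_{0,b})=m(t)+\kappa h .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put
\[
Y_0=h^{-1}\E[A_t-A_{t-h}|\F_{t-h}],\qquad Y_1=h^{-1}\E[A_{t+h}-A_t|\F_t].
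\]
Each $Y_i-f_{t-h}$ is a conditional average of $f_u-f_{t-h}$ over times $u\in[t-h,t+h]$. By (B2) and Jensen's inequality, $Y_0,Y_1\to f_t$ in $L^1$, and
\begin{equation}\label{kolm}
\E|Y_1-Y_0|^p=O(h^{1+\gamma}).
\end{equation}

A rule on the three dates is given by the probability $u$ of leaving at $t-h$ and the probability $v$ of leaving at $t+h$. Here $u$ is $\F_{t-h}$-measurable, $v$ is $\F_t$-measurable, $u,v\ge0$ and $u+v\le1$. Its payoff is
\[
m(t)-h\,\E[uY_0]+h\,\E[vY_1].
\]
Let $R_0$ and $R_1$ be the quantile functions of $Y_0$ and $Y_1$. Optimizing in $u$ or in $v$ alone gives
\begin{equation}\label{quant}
W(\nu_{a,0})=m(t)-h\int_0^aR_0,\qquad W(\nu_{0,b})=m(t)+h\int_{1-b}^1R_1 .
\end{equation}
Relaxing $u+v\le1$ to $u,v\le1$ shows that $W(\nu_{a,b})\le W(\nu_{a,0})+W(\nu_{0,b})-m(t)$.

We turn to the reverse inequality. By (B3), there are $c_0<c_1$ and $a_0\in(0,1/4)$ with $\Pp(f_t<c_0)>a_0$ and $\Pp(f_t>c_1)>a_0$. For small $h$, also $\Pp(Y_0<c_0)>a_0$ and $\Pp(Y_1>c_1)>a_0$. So for $a,b\le a_0$, the separate optimizers $u$ and $v$ in \eqref{quant} vanish on $\{Y_0>c_0\}$ and $\{Y_1<c_1\}$ respectively. They can overlap only on
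\[
E=\{Y_0\le c_0,\ Y_1\ge c_1\}.
\]
On $E$ we have $Y_1-Y_0\ge c_1-c_0$ and $c_1\le Y_1\le c_0+(Y_1-Y_0)$. Hence $1+|Y_1|\le C'|Y_1-Y_0|^p$ on $E$, for a constant $C'$. By \eqref{kolm},
\begin{equation}\label{overlap}
\Pp(E)+\E[|Y_1|\one_E]=O(h^{1+\gamma}).
\end{equation}

We remove the overlap and restore the lost mass. Set
\[
e=\E[v\one_E],\qquad\lambda=\frac{e}{1-a-b+e},\qquad v'=v\one_{E^c}+\lambda\,(1-u-v\one_{E^c}).
\]
Then $v'$ is $\F_t$-measurable, $v'\ge0$, $u+v'\le1$ and $\E v'=b$. So $(u,v')$ is a rule with law $\nu_{a,b}$. Since $\lambda\le2\Pp(E)$, \eqref{overlap} yields
\[
h\,\big|\E[(v-v')Y_1]\big|\le h\,\E[|Y_1|\one_E]+2h\,\Pp(E)\,\E|Y_1|=O(h^{2+\gamma}).
\]
This proves \eqref{add}.

Finally, $R_0$ and $R_1$ converge in $L^1(0,1)$ to the quantile function of $f_t$. By (B1), the limits of $\int_0^{a_1}R_0$ and $\int_{1-a_1}^1R_1$ are nonzero and have the same sign. Choose $\kappa$ of that sign and smaller in absolute value than both limits. Then \eqref{quant} and the intermediate value theorem give \eqref{sym}.
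\end{IEEEproof}

\subsection{Separating the peer effect from the payoff}

\begin{theorem}\label{thm2}
Let two populations satisfy (A) and (B1)--(B3), with arbitrary positive functionals $\Theta$ and $\tilde\Theta$. Suppose that every target is implemented in both populations by a common menu. Then there is a constant $c>0$ with the following properties.

(i) The processes $\tilde A$ and $cA$ have the same law on $C[0,T]$.

(ii) Let $D$ have at least two dates. For Lebesgue-almost every $\nu\in\mathcal P(D)$, any equilibria $\tau$ and $\tilde\tau$ with law $\nu$ for a common menu satisfy $\Theta(\tau)=c\,\tilde\Theta(\tilde\tau)$.

(iii) If $\Theta(\tau)=\vartheta(\E A_\tau)$ and $\tilde\Theta(\tilde\tau)=\tilde\vartheta(\tilde\E\tilde A_{\tilde\tau})$ for continuous functions $\vartheta$ and $\tilde\vartheta$, then $\vartheta(y)=c\,\tilde\vartheta(cy)$ for all $y\in I$.
\end{theorem}

\begin{IEEEproof}
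By Lemma \ref{level}, $\tilde W=\Psi\circ W$. By (B1) and (B2), both $m$ and $\tilde m$ are continuously differentiable, and $m'\ne0$. So $\Psi$ is continuously differentiable on $I$.

Fix $t\in(0,T)$ and put $y=m(t)$. Let $a_1$ be the smaller of the two constants $a_0$ that Lemma \ref{three} gives for the two populations. Choose $\kappa$, $a$ and $b$ as in \eqref{sym} for the first population. By \eqref{add}, $W(\nu_{a,b})=y+o(h^2)$. Consequently,
\[
\tilde W(\nu_{a,b})=\Psi(y)+o(h^2),\qquad\tilde W(\nu_{a,0})=\Psi(y-\kappa h),\qquad\tilde W(\nu_{0,b})=\Psi(y+\kappa h).
\]
Insert these values, and $\tilde m(t)=\Psi(y)$, into \eqref{add} for the second population. We obtain
\[
\Psi(y+\kappa h)+\Psi(y-\kappa h)-2\Psi(y)=o(h^2).
\]
Thus the second symmetric derivative of $\Psi$ vanishes at every interior point of $I$. By Schwarz's theorem, a continuous function on an interval with this property is affine \cite{Zygmund}. Since $\Psi(0)=0$, we have $\tilde W=cW$ for some real $c$.

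Almost every $\nu\in\mathcal P(D)$ has support $D$ and is a point of differentiability of the concave function $W$. For such $\nu$, the path $\mu_\lambda=(1-\lambda)\delta_*+\lambda\nu$ stays in $\mathcal P(D)$ slightly beyond $\lambda=1$. Along it $W$ is concave and, by Lemma \ref{ray}, strictly increasing. Hence its derivative $d$ at $\lambda=1$ is positive. Let $K$ be a common menu with equilibria $\tau$ and $\tilde\tau$ of law $\nu$. By Lemma \ref{basic}(ii) and (iii),
\[
\Theta(\tau)\,d=\int K\,d(\nu-\delta_*)=\tilde\Theta(\tilde\tau)\,c\,d .
\]
This proves (ii). As common menus exist, it also shows that $c>0$.

By Lemma \ref{basic}(i), the identity $\tilde W=cW$ means that the flow payoffs $\tilde f$ and $cf$ have the same value for every menu. Assumption (A) is preserved under multiplication of $f$ by $c>0$. Theorem \ref{thm1} now gives (i).

For (iii), take $D=\{0,T\}$. By (ii) and Lemma \ref{basic}(ii), $\vartheta(W(\nu))=c\,\tilde\vartheta(cW(\nu))$ for almost every $\nu$. By continuity this holds for all $\nu\in\mathcal P(D)$, and $W$ maps this segment onto $I$.
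\end{IEEEproof}

\begin{remark}
Consider the selling game of Remark \ref{rem-HX}, with known $x(0)$, $\theta<1$ and $l_1,l_2>0$. Theorem \ref{thm2} identifies $\sigma$, $\beta-\alpha$, $\theta$, $l_1$ and $l_2$. It also distinguishes the geometric Brownian specification from every alternative that satisfies (A) and (B1)--(B3) and whose payoff law differs by more than a scale factor.
\end{remark}

\begin{remark}
On a single pair of dates the reflection problem is real. Take any two populations with positive flow payoffs. Then $W$ and $\tilde W$ are strictly increasing concave functions of one variable, and their slopes can be matched by the choice of $\tilde\Theta$. Some restriction on the form of the interaction is also unavoidable. If an arbitrary function of the exit date and of the population's rule could be added to the reward, that function could absorb any fee.
\end{remark}

\section{Consequences and Limits of Identification}

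In this section $\Theta=\tilde\Theta=1$.

\subsection{The mean exit time suffices}

Now let the agents leave at any time in $[0,T]$. For a continuous fee $P$, an optimal stopping time exists, since the reward $A-P$ is continuous and has an integrable supremum. Let $\tau^P$ be any one of them.

\begin{corollary}\label{cor-mean}
Let both populations satisfy (A). If $\E\tau^P$ agrees for every polynomial $P$, then $A$ and $\tilde A$ have the same law.
\end{corollary}

\begin{IEEEproof}
Let $v(P)=\E[A_{\tau^P}-P(\tau^P)]$. For a polynomial $P$, put $P_\lambda(t)=P(t)+\lambda t$. The function $\lambda\mapsto v(P_\lambda)$ is convex, with subgradient $-\E\tau^{P_\lambda}$. Hence $v(P_\lambda)-\tilde v(P_\lambda)$ does not depend on $\lambda$. It is zero, because in each population
\[
0\le v(P_\lambda)+P(0)\le\E\int_0^T(|f_t|+\|P'\|_\infty-\lambda)^+dt\longrightarrow0\qquad\text{as }\lambda\to\infty.
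\]
As $v$ is $1$-Lipschitz in the uniform norm, it agrees on all continuous fees.

Given a menu $K$, let $P_n(t)=\min_i\{K(t_i)+n|t-t_i|\}$. By Theorem \ref{thm1}, it remains to show that $v(P_n)\to V(K)$. Clearly $v(P_n)\ge V(K)$. Let $i_n$ be a minimizing index at $t=\tau^{P_n}$. The last inequality implies $\E|\tau^{P_n}-t_{i_n}|=O(1/n)$.

Let $\epsilon$ be less than half of the smallest gap between dates. Let $K^\epsilon$ charge $K(t_i)$ at the date $(t_i+\epsilon)\wedge T$. Round $\tau^{P_n}$ up to the next date of $K^\epsilon$, using the last date if there is none. The result is a stopping time, and it equals $(t_{i_n}+\epsilon)\wedge T$ with probability tending to one. Therefore
\[
\limsup_n v(P_n)\le V(K^\epsilon)+\E\sup_{|s-t|\le2\epsilon}|A_s-A_t| .
\]
As $\epsilon\to0$, the last term vanishes. Also $V(K^\epsilon)\to V(K)$, by backward induction and the right-continuity of $\mathbb F$.
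\end{IEEEproof}

\subsection{Private foresight can be detected}

Let $\mathbb F^A$ be the usual augmentation of the filtration generated by $A$. We say that the agents have \emph{no foresight} if, for every $t$, the conditional law of $A$ given $\F_t$ equals its conditional law given $\F_t^A$.

\begin{corollary}\label{cor-fore}
Let both populations satisfy (A), and let $\tilde{\mathbb F}=\mathbb F^{\tilde A}$. Then $V=\tilde V$ if and only if $A$ and $\tilde A$ have the same law and the first population has no foresight.
\end{corollary}

\begin{IEEEproof}
Let $\bar U^K$ be the continuation value of $A$ in the filtration $\mathbb F^A$. It is determined by $A$ and its law. Without foresight, backward induction gives $U^K=\bar U^K$. This proves sufficiency.

Conversely, let $V=\tilde V$. By Theorem \ref{thm1} the laws coincide. So $A$ with the filtration $\mathbb F^A$ is a copy of the second population, and we use it as such. The pair $(1,1)$ is matched at every $t$. Let $K$ have dates in $[t,T]$, and add the date $t$ at the fee $-x$. This gives $\E\max\{x,U_t^K\}=\E\max\{x,\bar U_t^K\}$ for all $x$. Thus $U^K_t$ and $\bar U_t^K$ have the same law.

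Every $\mathbb F^A$-stopping time is an $\mathbb F$-stopping time, so $\E[U_t^K|\F_t^A]\ge\bar U_t^K$. Equality holds because the means are equal. The equality case of Jensen's inequality, for the function $\sqrt{1+y^2}$, now gives $U_t^K=\bar U_t^K$.

Hence $(H,\E[H|\F_t^A])$ is matched at $t$ for every bounded $\F_t$-measurable $H$. By Proposition \ref{weighted}, $\E[H\Gamma]=\E[H\,\E[\Gamma|\F^A_t]]$ for every bounded function $\Gamma$ of the increments of $A$ after $t$. So there is no foresight.
\end{IEEEproof}

\subsection{Bermudan prices determine the law of a stock}

Fix an interest rate $\beta$ and a dividend yield $\varrho>0$. A \emph{continuous model} is a positive process $S$, in a filtration all of whose martingales are continuous, such that $e^{(\varrho-\beta)t}S_t$ is a martingale. A Bermudan call with finitely many dates and date-dependent strikes $k(t_i)\ge0$ has the price $\sup_\tau\E[e^{-\beta\tau}(S_\tau-k(\tau))^+]$.

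\begin{corollary}
If two continuous models with the same $\beta$ and $\varrho>0$ give the same price to every such call with dates in $[0,T]$, then their price processes have the same law on $C[0,T]$.
\end{corollary}

\begin{IEEEproof}
Let $Y_t=e^{-\beta t}S_t$ and $f=-\varrho Y$. Then $Y-A$ is a martingale and (A) holds. Given a menu $K$, we may add a constant so that $\min K=0$. As $Y$ is a supermartingale, all dates after the first zero of $K$ can be deleted without changing $V(K)$.

Take $k(t_i)=e^{\beta t_i}K(t_i)$. The last strike is zero, so the positive part in the call payoff can be omitted. The price of this call is therefore $\E S_0+V(K)$. The menu $[0]$ shows that $\E S_0$ agrees. Hence $V$ agrees, and Theorem \ref{thm1} applies. Finally, $S$ is recovered from $A$ by differentiation.
\end{IEEEproof}

\subsection{Two counterexamples}

\begin{proposition}\label{ex1}
Assumption (A) cannot be dropped from Theorem \ref{thm1}. There are two populations with bounded flow payoffs, each with the filtration generated by its own payoff, such that $V=\tilde V$ while $A$ and $\tilde A$ have different laws.
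\end{proposition}

\begin{IEEEproof}
Let $T=3$, let $\zeta$ be a standard exponential time, and let $N_t=\one\{\zeta\le t\wedge1\}$. An agent of type $(i,j)\in\{0,1\}^2$ knows this type, observes $N$, and has the flow payoff
\[
f_t^{ij}=N_t+i\big[N_t\one_{[1,2)}(t)-(1-N_t)\one_{[0,1)}(t)\big]+j\,(1-N_t)\one_{[2,3]}(t).
\]
Let $v_{ij}$ be the value of a given menu $K$ for this type. Integration gives
\[
A^{ij}=A^{0j}+i(M-R),\qquad M_t=N_t-(t\wedge\zeta\wedge1),\qquad R_t=N_t\min\{1,(2-t)^+\}.
\]
Here $M$ is a martingale and $R\ge0$. Let $b$ be a date that maximizes $t-K(t)$.

Suppose that $b\ge2$. After the jump, the flow is at least $1$. So on $\{N_\tau=1,\tau<b\}$, postponing the exit to $b$ does not lower the payoff. We may therefore restrict attention to stopping times with $R_\tau=0$. For these the expected payoff does not depend on $i$, and $v_{0j}=v_{1j}$.

Suppose that $b<2$, and consider the event $E=\{N_b=0,\tau>b\}\in\F_b$. We have $f^{0j}\le1$, and $R_b=0$ on $E$. Hence
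\[
\E\big[\one_E\big(A^{ij}_\tau-A^{ij}_b-K(\tau)+K(b)\big)\big]\le\E\big[\one_E\big(\tau-b-K(\tau)+K(b)\big)\big]\le0 .
\]
We may therefore restrict attention to stopping times with $\tau\le b$ on $\{N_b=0\}$. For these the payoff does not depend on $j$, and $v_{i0}=v_{i1}$.

In both cases $v_{00}+v_{11}=v_{01}+v_{10}$. Let the first population consist of the types $(0,0)$ and $(1,1)$, and the second of $(0,1)$ and $(1,0)$, in equal shares and independently of $\zeta$. Then $V=\tilde V$. In each population, the payoff reveals both the type and $N$. The event $\{A_1=-1,\ A_3-A_2=1\}$ has probability $e^{-1}/2$ in the first population and $0$ in the second.
\end{IEEEproof}

Corollary \ref{cor-fore} shows that the presence of foresight is visible. Its exact form need not be.

\begin{proposition}\label{ex2}
There are two populations with Brownian filtrations and $V=\tilde V$ for which the joint law of the forecasts $(\E[f_u|\F_t])_{u\ge t}$ differs at some time $t$.
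\end{proposition}

\begin{IEEEproof}
Let $T=3$, and let $\mathbb F$ be generated by independent Brownian motions $B^0,B^1,B^2$. Put $\chi=\one\{B^0_1>0\}$ and $\xi=\operatorname{sgn}B_1^1$. Put $\eta=\operatorname{sgn}B^2_1$ in the first population and $\eta=\xi$ in the second. With $\psi(t)=\sin(2\pi t)\one_{[0,1]}(t)$, let $f_t=0$ for $t<1$ and
\[
f_t=\chi\,\big(1+\xi\psi(t-1)\big)+(1-\chi)\big(-1+\eta\psi(t-2)\big),\qquad t\ge1 .
\]
Menus with no date in $[1,3]$ clearly have equal values. Otherwise, let $b$ minimize $K$ among the dates in $[1,3]$, and consider an agent who is still present at time $1$.

If $b\ge2$, an agent with $\chi=1$ has a nonnegative flow and may wait at least until $b$. As $\int\psi=0$, the continuation value at time $1$ is then a function of $(\chi,\eta)$ alone. If $b<2$, an agent with $\chi=0$ has a nonpositive flow and may leave by $b$. The continuation value is then a function of $(\chi,\xi)$ alone. In either case the function is the same in both populations. What remains on $[0,1]$ is the same stopping problem for a two-dimensional Brownian motion. So $V=\tilde V$.

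At $t=1/2$, however,
\[
\E[f_{5/4}-f_3|\F_t]=\E[\chi|\F_t]\,\E[\xi|\F_t],\qquad\E[f_{9/4}-f_3|\F_t]=\E[1-\chi|\F_t]\,\E[\eta|\F_t].
\]
These two forecasts have the same sign almost surely in the second population. In the first, their signs are independent and nondegenerate.
\end{IEEEproof}

\section{Conclusion}

When continuation values have no upward jumps, the response of exit times to deterministic fees determines the law of the private payoff path. Under the sign, continuity and nondegeneracy conditions (B1)--(B3), this remains true up to scale in the presence of an arbitrary positive multiplicative peer effect, which is identified as well at almost every target. For agents without foresight, this law is all that the constrained value $W$ depends on. So the inputs that the design problem of \cite{HX} takes as given can in principle be learned from the manager's own instrument.

These are identification results. They use exact exit distributions for infinitely many menus, and we have proved no rate of estimation from a finite population. It is also open whether (B1) can be removed from Theorem \ref{thm2}, and what can be identified under common noise or when agents differ in the strength of their relative concern.

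\begin{thebibliography}{99}
\bibitem{Abbring} J. H. Abbring, ``Mixed hitting-time models,'' \emph{Econometrica}, vol. 80, 2012.
\bibitem{AY} J. H. Abbring and Y. Yu, ``Interdependent hitting times,'' arXiv:2606.06251, 2026.
\bibitem{AJ} A. Alfonsi and B. Jourdain, ``Exact volatility calibration based on a Dupire-type call-put duality for perpetual American options,'' \emph{Nonlinear Differ. Equ. Appl.}, vol. 16, 2009.
\bibitem{BBPSZ} D. Bartl, M. Beiglb\"ock, G. Pammer, S. Schrott and X. Zhang, ``The Wasserstein space of stochastic processes in continuous time,'' arXiv:2501.14135, 2025.
\bibitem{BM} E. Bayraktar and C. W. Miller, ``Distribution-constrained optimal stopping,'' \emph{Math. Finance}, vol. 29, 2019.
\bibitem{BEES} M. Beiglb\"ock, M. Eder, C. Elgert and U. Schmock, ``Geometry of distribution-constrained optimal stopping problems,'' \emph{Probab. Theory Related Fields}, vol. 172, 2018.
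\bibitem{BDT} G. Bouveret, R. Dumitrescu and P. Tankov, ``Mean-field games of optimal stopping: a relaxed solution approach,'' \emph{SIAM J. Control Optim.}, vol. 58, 2020.
\bibitem{BL} D. T. Breeden and R. H. Litzenberger, ``Prices of state-contingent claims implicit in option prices,'' \emph{J. Business}, vol. 51, 1978.
\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker, ``Mean field games of timing and models for bank runs,'' \emph{Appl. Math. Optim.}, vol. 76, 2017.
\bibitem{dePaula} \'A. de Paula, ``Inference in a synchronization game with social interactions,'' \emph{J. Econometrics}, vol. 148, 2009.
\bibitem{EH} E. Ekstr\"om and D. Hobson, ``Recovering a time-homogeneous stock price process from perpetual option prices,'' \emph{Ann. Appl. Probab.}, vol. 21, 2011.
\bibitem{FIS} M. Frick, R. Iijima and T. Strzalecki, ``Dynamic random utility,'' \emph{Econometrica}, vol. 87, 2019.
\bibitem{Gyongy} I. Gy\"ongy, ``Mimicking the one-dimensional marginal distributions of processes having an It\^o differential,'' \emph{Probab. Theory Related Fields}, vol. 71, 1986.
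\bibitem{HN} J. J. Heckman and S. Navarro, ``Dynamic discrete choice and dynamic treatment effects,'' \emph{J. Econometrics}, vol. 136, 2007.
\bibitem{HK} D. Hobson and M. Klimmek, ``Constructing time-homogeneous generalised diffusions consistent with optimal stopping values,'' \emph{Stochastics}, vol. 83, 2011.
\bibitem{HX} J. Huang and T. Xie, ``A class of mean-field games with optimal stopping and its inverse problem,'' arXiv:2206.03095, 2022.
\bibitem{KS} T. Kruse and P. Strack, ``An inverse optimal stopping problem for diffusion processes,'' \emph{Math. Oper. Res.}, vol. 44, 2019.
\bibitem{Liao} J. Liao, E. X. Fang, Z. Yang and V. Tarokh, ``Uncovering incentives in large populations: statistical foundations of inverse mean-field games,'' arXiv:2612.20665, 2026.
\bibitem{LMZ} H. Liu, C. Mou and S. Zhang, ``Inverse problems for mean field games,'' \emph{Inverse Problems}, vol. 39, 2023.
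\bibitem{MT} T. Magnac and D. Thesmar, ``Identifying dynamic discrete decision processes,'' \emph{Econometrica}, vol. 70, 2002.
\bibitem{Manski} C. F. Manski, ``Identification of endogenous social effects: the reflection problem,'' \emph{Rev. Econom. Stud.}, vol. 60, 1993.
\bibitem{MasColell} A. Mas-Colell, ``The recoverability of consumers' preferences from market demand behavior,'' \emph{Econometrica}, vol. 45, 1977.
\bibitem{Nutz} M. Nutz, ``A mean field game of optimal stopping,'' \emph{SIAM J. Control Optim.}, vol. 56, 2018.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, vol. I, 2nd ed. Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
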